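\documentclass[preprint,12pt]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\biboptions{authoryear,round}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{frontmatter}

\title{When the Reversal Lasts: Trust Arbitrage with Dispersed Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A trusted market can lose its reliability advantage for good. Yin and Wen (2026) obtain a temporary reversal between two markets under a particular ordering of cost thresholds. We allow any number of markets, unequal sellers and receivers, and any rates at which AI drives fabrication, verification, and targeting costs to zero. Genuine evidence passes every test, and receivers prefer unchecked acceptance to rejection. Suppose that receivers share one perfect test at a common cost, or that their pass schedule is log-concave and honest sellers are a majority. If fabrication costs are atomless, each pair of markets changes rank at most once, and beyond a finite capability the reliability ranking is the exact reverse of the quality ranking. Entry by deceptive sellers can only bring the reversal forward. For smooth pass schedules with a tail index, we also find the critical index above which a lasting reversal occurs on every cost path.
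\end{abstract}

\end{frontmatter}

\section{Introduction}

A market with many honest sellers gives its buyers little reason to check. \citet{yinwen2026} show that generative AI can turn this saving into a liability. In their two-market model, deceptive sellers move toward the market with the better prior and can make its transactions the less reliable ones, a mechanism they name \emph{trust arbitrage}. Their Proposition~3 assumes that targeting becomes profitable between the two markets' verification thresholds. It establishes the reversal on a bounded interval of AI capability, and they describe the protection gap as temporary. Does the better market ever regain its advantage, and does the reversal depend on which cost falls first?

Under a regularity condition on verification, the answer to both questions is no. We study any number of markets in which sellers differ in fabrication costs and receivers choose among possibly imperfect tests. As in the original model, only low types move, genuine evidence always passes, and receivers would rather accept an unchecked claim than reject it. The regularity condition holds if all receivers have the same perfect test at the same cost. It also holds if the share of fakes that pass is a log-concave function of the incentive to check and honest sellers are a majority. Each pair of markets then has a finite threshold on every path along which costs decline to zero. Apart from ties, the better market is more reliable below the threshold and less reliable at every capability above it. Entry can only lower the threshold.

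Ties above the threshold require an atom in the distribution of fabrication costs. This explains why the gap closes in \citet{yinwen2026}, where all low types have the same cost. Any atomless distribution, however concentrated, makes the reversal permanent and eventually inverts the whole ranking. Successful fraud becomes rare everywhere, but it need not do so evenly. With a concave cost distribution, a market whose prior odds of a low type are half those of another has, in the limit, at least twice its odds of a fraudulent trade. We also show where these conclusions fail. Without an honest majority, a log-concave schedule can produce repeated crossings. When verification costs have a heavy tail, an explicit critical tail index determines whether a lasting reversal is guaranteed.

Our contribution is to establish that the reversal, once reached, is not undone, and to locate the limits of this result. Several ingredients are known. \citet{quercioli2015} and \citet{vasquez2022} study large games between offenders and vigilant victims, in which successful crime is nonmonotone in the stakes or penalties. The hump-shaped relation between attempted and successful fraud used below is a version of their idea. \citet{povel2007} show that fraud incentives peak at good but not exceptional priors and that cheaper monitoring moves fraud toward better priors. Our ordering of thresholds is a counterpart for markets linked by entry. \citet{nguyen2026} obtains a persistent inversion in the credibility of ratings, driven by platform rewards. Here credibility keeps its original order, and only the reliability of completed trades is inverted.

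\section{Model}

We extend the model of \citet{yinwen2026} and keep its notation where possible.

There are $N\geq2$ markets with priors $0<\pi_1<\dots<\pi_N<1$. Market $j$ has a mass $\pi_j$ of high-type and a mass $1-\pi_j$ of low-type incumbents. Write $r_j=(1-\pi_j)/\pi_j$. A trade pays the seller $b>0$. It pays the receiver $u>0$ if the seller is a high type and $-d<0$ otherwise. Outside options are zero, and trade requires positive evidence, which high types supply for free. All agents are atomless, and claims are matched to receivers at random.

AI capability is $a\geq0$. A \emph{cost path} is any triple of positive, continuous, strictly decreasing functions $f(a)$, $k(a)$, and $c(a)$ that converge to zero. Let $\kappa=k(a)/d$. Capability is a parameter, so words such as ``permanent'' refer to comparisons across $a$.

A low type can fabricate evidence at cost $f(a)\xi$, where $\xi>0$ is private and has CDF $F$. We call $F$ \emph{dispersed} if it is continuous and strictly increasing on $[0,\infty)$. A further mass $M\geq0$ of mobile low types, with the same $F$, can each enter one market. Entering market $j$ costs an additional $c(a)+\varepsilon_j$. The frictions $\varepsilon_j$ are independent of each other and of $\xi$. They have a common continuous CDF $G$ with $G(0)=0<G(e)$ for $e>0$.

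A receiver of type $\omega$ either rejects a claim or chooses a test and accepts the claim if it passes. Genuine evidence always passes. A test that lets a fake pass with probability $p$ costs $k(a)C_\omega(p)$. Here $C_\omega(1)=0$, $C_\omega(p)\in(0,\infty]$ for $p<1$, and $C$ is jointly measurable and lower semicontinuous in $p$. Receiver types have the same distribution in all markets. If a share $q$ of claims is fake, the test yields
\[
 (1-q)u-k(a)\,[\,tp+C_\omega(p)\,],\qquad t=q/\kappa .
\]
Thus $t$ measures the incentive to check. The \emph{pass schedule} $S(t)$ is the population average of the smallest minimizer of $tp+C_\omega(p)$. For a perfect test costing $k(a)\omega$, we have $S(t)=\Pr(\omega>t)$. The accuracy cost $(1-p)^2/2$ gives $S(t)=\max\{1-t,0\}$, and the accuracy cost $1-p+p\log p$ gives $S(t)=e^{-t}$. \citet{yinwen2026} have $\xi\equiv1$ and the \emph{step schedule} $S=\mathbf 1_{[0,1)}$.

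In equilibrium, all agents optimize and receivers know each market's fake share. No single seller affects that share, so it does not matter whether entry is observed or correctly anticipated. Let $\beta_j$ be the probability that a fake is accepted in market $j$, and let $y_j=b\beta_j/f(a)$. The incumbent fabrication rate $x_j$, the inflow $m_j$, and the fake share $q_j$ satisfy
\begin{align}
 &F(y_j-)\leq x_j\leq F(y_j),\qquad
 z_j\equiv\frac{q_j}{1-q_j}=r_jx_j+\frac{m_j}{\pi_j}, \label{eq:supply}\\
 &m_j=M\Pr\Big(b\beta_j-\varepsilon_j>\max\big\{f(a)\xi+c(a),\ \max_{l\neq j}(b\beta_l-\varepsilon_l)\big\}\Big). \label{eq:entry}
\end{align}

Let $\hat m$ be any upper bound on $m_1$ across states and equilibria, and put $\bar q=1-\pi_1/(1+\hat m)$. The choice $\hat m=M/N$ is always valid, as the proof of Proposition~\ref{prop:sort} shows. We assume
\begin{equation}
 (1-\bar q)u-\bar qd>0. \label{eq:accept}
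\end{equation}
When nobody enters market 1, we can take $\hat m=0$, and \eqref{eq:accept} becomes the acceptance condition of \citet{yinwen2026}.

We disregard knife-edge states at which $b\beta/f(a)$ is an atom of $F$ for some value $\beta$ that $S$ takes on a nondegenerate interval. There are at most countably many such states, and none if $F$ is continuous. In the original model the only one solves $f(a)=b$.

\section{Sorting and verification pressure}

Call $P_j=(t_j,\beta_j)$, where $t_j=q_j/\kappa$, the \emph{position} of market $j$. Positions will lie on the curve
\[
 \Gamma=\{(t,\beta):t\geq0,\ S(t)\leq\beta\leq S(t-)\},\qquad S(0-)\equiv1 .
\]
Write $(t,\beta)\preceq(t',\beta')$ if $t\leq t'$ and $\beta\geq\beta'$. This relation totally orders $\Gamma$: later points have a stronger incentive to check and a lower pass rate. Two markets are \emph{tied} if their positions coincide.

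\begin{proposition}[Sorting]\label{prop:sort}
An equilibrium exists. In every equilibrium, no claim is rejected outright, $P_j\in\Gamma$, $\beta_j>0$, $q_j\leq\bar q$, and
\[
 m_1\leq\dots\leq m_N,\qquad P_N\preceq\dots\preceq P_1 .
\]
Markets $i\neq j$ can be tied only if neither has any fakes or $y_i=y_j$ is an atom of $F$. In particular, there are no ties if $F$ is dispersed.
\end{proposition}

Better markets thus have weakly more credible claims, catch weakly fewer of their fakes, and attract weakly more entrants. This holds even when every market receives some entry.

The \emph{no-entry economy} replaces $M$ by zero and keeps $\bar q$. Both capability and entry move every market forward along $\Gamma$.

\begin{proposition}[Verification pressure]\label{prop:mono}
Let $(P_j)$ be an equilibrium at capability $a$ with mobile mass $\mu$, and $(P'_j)$ one at $a'$ with mobile mass $\mu'$, where $\mu,\mu'\in\{0,M\}$. If $a<a'$ and $\mu\leq\mu'$, then $P_j\preceq P'_j$ for all $j$. If $F$ is dispersed, this also holds for $a=a'$, and equilibrium positions are unique and continuous in $a$.
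\end{proposition}

\section{Lasting trust arbitrage}

Following \citet{yinwen2026}, we measure reliability by transaction integrity $\rho_j$, the probability that a completed trade involves a high type. In terms of the odds $R_j$ of a fraudulent trade,
\begin{equation}
 \rho_j=\frac1{1+R_j},\qquad R_j=z_j\beta_j=\frac{\kappa t_j\beta_j}{1-\kappa t_j}. \label{eq:R}
\end{equation}
Moving forward along $\Gamma$ raises attempted fraud but lowers its success rate. Under the following condition, the second effect takes over at a single point.

\medskip
\noindent\textbf{Condition (R).} Either $S$ is the step schedule, or $S$ is log-concave, $S\not\equiv1$, and $\bar q\leq1/2$.
\medskip

The second alternative covers both accuracy costs in Section~2. It also covers a perfect test whose cost has a nondecreasing hazard rate across receivers. The inequality $\bar q\leq1/2$ says that high types are at least half of the sellers in market 1 after entry. Limits below are taken along any selection of equilibria.

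\begin{proposition}[Lasting reversal]\label{prop:main}
Assume (R), and fix any cost path. There are finite thresholds $a_R^{ij}\geq0$ for $i<j$, and corresponding thresholds $a_0^{ij}$ for the no-entry economy, with the following properties.
\begin{enumerate}
\item[(i)] In every equilibrium in which markets $i$ and $j$ are not tied,
\[
 \rho_j>\rho_i\ \text{ if } a<a_R^{ij},\qquad
 \rho_j<\rho_i\ \text{ if } a>a_R^{ij}.
\]
The thresholds are nondecreasing in $i$ and in $j$. If $F$ is continuous, the two markets are never tied above $a_R^{ij}$, and hence
\[
 \rho_1>\rho_2>\dots>\rho_N\qquad\text{for all } a>a_R^{N-1,N}.
\]
\item[(ii)] Entry weakly advances every reversal: $a_R^{ij}\leq a_0^{ij}$. Suppose also that $F$ is dispersed, $M>0$, $a_0^{ij}>0$, and either $j=N$ or $G(b)<1$. Let $\beta_j^0$ be the no-entry pass rate in market $j$ at $a_0^{ij}$. Then
\[
 a_R^{ij}<a_0^{ij}\quad\text{if and only if}\quad c(a_0^{ij})<b\beta_j^0 .
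\]
\item[(iii)] As $a\to\infty$, entry tends to zero and integrity tends to one in every market. However, if $F(y)/y^\gamma$ is nonincreasing on $(0,\infty)$ for some $\gamma>0$, then
\begin{equation}
 \liminf_{a\to\infty}\frac{R_j}{R_i}\geq\left(\frac{r_i}{r_j}\right)^{1/\gamma}>1. \label{eq:size}
\end{equation}
The bound is attained by the step schedule with $F(y)=\min\{y^\gamma,1\}$.
\end{enumerate}
\end{proposition}

The step schedule gives the intuition. Once two markets both verify, they have the same fake share. The better market has fewer low-type incumbents, so it must draw on fabricators with higher costs to reach that share. These sellers participate only if more of their fakes pass. Equal fake shares and a higher pass rate mean lower integrity.

Part (ii) isolates the role of arbitrage. With dispersed $F$, the better market is less reliable on $(a_R^{ij},a_0^{ij})$ only because of entry. Part (iii) shows that the inflow dies out while the relative gap can persist. Every concave $F$ satisfies its hypothesis with $\gamma=1$. For priors $0.6$ and $0.8$, the bound in \eqref{eq:size} is then $8/3$.

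The proof also gives a criterion that does not involve the cost distributions. Under (R), market $j$ is less reliable than every worse market not tied with it whenever
\begin{equation}
 \beta_j\leq e^{-1/(1-q_j)}. \label{eq:test}
\end{equation}
If $q_j\leq1/2$, it is enough that market $j$ catches $87\%$ of its fakes.

We next drop Condition (R). What matters at high capability is then the upper tail of the pass schedule. For $i<j$, define
\begin{equation}
 \lambda_{ij}=\frac{\log(r_i/r_j)}{\log[(1-\pi_i)/(1-\pi_j)]}>1. \label{eq:lambda}
\end{equation}

\begin{proposition}[Limits of the reversal]\label{prop:tail}
Let $F$ be continuous. Let $S$ be positive and, for large $t$, continuously differentiable, with $-tS'(t)/S(t)\to\lambda\in[0,\infty]$. Fix $i<j$ and any cost path. The following hold in every equilibrium at all sufficiently large $a$.
\begin{enumerate}
\item[(i)] If $\lambda>\lambda_{ij}$, then $\rho_j<\rho_i$.
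\item[(ii)] If $\lambda<1$, then $\rho_j>\rho_i$.
\item[(iii)] If $1<\lambda<\lambda_{ij}$, then $\rho_j<\rho_i$ when $S(1/\kappa)/f\to0$, and $\rho_j>\rho_i$ when $S(1/\kappa)/f\to\infty$. Cost paths of both kinds exist.
\end{enumerate}
Moreover, the constant $1/2$ in (R) cannot be raised. For every $\bar q\in(1/2,1)$, there is an economy with $S(t)=e^{-t}$ and dispersed $F$ in which the ranking is strictly reversed, then strictly restored, and then strictly reversed again.
\end{proposition}

For priors $0.6$ and $0.8$, the critical index is $\log_2(8/3)\approx1.415$. A perfect test with lognormal costs has $\lambda=\infty$ and so produces a lasting reversal. A single test with a common cost and a fixed positive miss rate has $\lambda=0$. In that case all receivers eventually use the test, and prior quality again determines the ranking. We make no claim at $\lambda=1$ or $\lambda=\lambda_{ij}$.

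Finally, we return to the homogeneous economy of \citet{yinwen2026} and remove its threshold ordering. Let $N=2$ and $\xi\equiv1$, and let $S$ be the step schedule. Assume $f(0)>b$, $k(0)>(1-\pi_1)d$, and, in place of \eqref{eq:accept}, $\pi_1u>(1-\pi_1)d$. A seller's two frictions may be independent or, as in their paper, identical. Their thresholds solve $f(a_F)=b$, $k(a_V(\pi))=(1-\pi)d$, and $f(a_T)+c(a_T)=b$. For $a\geq a_V(\pi_1)$, put
\[
 W(a)=r_2+\frac{MG(b-f(a)-c(a))}{\pi_2},\qquad
 R_A(a)=\frac{k(a)f(a)}{b[d-k(a)]}.
\]

\begin{proposition}[Homogeneous costs]\label{prop:hom}
In this economy, consider the states $a>\max\{a_F,a_V(\pi_1)\}$ other than $a_V(\pi_2)$. Above $a_V(\pi_2)$, the markets are tied. Below it, $\rho_1-\rho_2$ has the sign of $W(a)-R_A(a)$. The states with $\rho_2<\rho_1$ form an interval ending at $a_V(\pi_2)$, which is nonempty if and only if $a_F<a_V(\pi_2)$. If $M>0$, entry is necessary for the reversal at some of these states if and only if
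\[
 R_A\big(\max\{a_T,a_V(\pi_1)\}\big)>r_2 .
\]
\end{proposition}

When $a_V(\pi_1)<a_T$, the last inequality is their condition $\rho_A(a_T)<\pi_H$. In that case nobody enters market 1 at any capability, so their economy is covered by Proposition~\ref{prop:main} with $\hat m=0$. Under their hypotheses, $a_R^{12}$ is their threshold $a_R$. The reversal then continues after the better market starts verifying, as can also be derived from their Corollary. In their numerical example it extends over approximately $(1.140,1.609)$, compared with the interval $(1.140,1.235)$ given by their Proposition~3. It ends in a tie, and the better market never regains the lead.

\section{Conclusion}

Verification limits the inflow of deceptive sellers, but it need not restore the standing of the market they target. Under Condition (R) and atomless fabrication costs, every cost path leads to a complete and permanent inversion of the reliability ranking, which entry can only hasten. The gap can close when many fabricators share one cost, and the original ranking can return when the pass schedule has a heavy tail. These results compare markets with one another: under (R), integrity tends to one in all of them. We have not treated tests that can fail genuine evidence or mobility among high types.

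\appendix
\section*{Appendix: Proofs}

\paragraph{Proof of Proposition \ref{prop:sort}}
\emph{Receivers.} Describe an action by the probabilities $(\alpha,p)$ of accepting genuine and fake claims. A test is $(1,p)$ and rejection is $(0,0)$. The payoff is $u\alpha-q(u\alpha+dp)$ less a cost that does not depend on $q$. By revealed preference, $u\alpha+dp$ is nonincreasing in $q$ across optimal actions, and so is $p=\max\{u\alpha+dp-u,0\}/d$. Hence a strictly higher fake share gives a weakly lower $\beta$. At $q=0$, unchecked acceptance is the unique optimum, so $\beta=1$.

\emph{Existence.} By lower semicontinuity of $C_\omega$, each receiver's set of optimal $p$ is nonempty and compact and has a closed graph in $q$. With randomization, the possible values of $\beta$ form the interval between the averages of the smallest and largest optimal $p$. This interval has a closed graph by Fatou's lemma. The inflows \eqref{eq:entry} are continuous in $\beta$ because $G$ is continuous. Kakutani's theorem, applied to $(\beta,x)\in[0,1]^{2N}$, gives an equilibrium.

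\emph{Order of pass rates and inflows.} If $\beta_j=0$, then $q_j=0$ and so $\beta_j=1$. Hence $\beta_j>0$. For any two markets, exchanging $\varepsilon_i$ and $\varepsilon_j$ in \eqref{eq:entry} shows that $\beta_i\geq\beta_j$ implies $m_i\geq m_j$. Now let $i<j$ and suppose $\beta_i>\beta_j$. Then $x_i\geq x_j$ and $m_i\geq m_j$, while $\beta_j<1$ implies $z_j>0$. Since $\pi_i<\pi_j$, \eqref{eq:supply} gives $q_i>q_j$. Hence $\beta_i\leq\beta_j$, a contradiction. Thus $\beta_i\leq\beta_j$ and $m_i\leq m_j$. In particular $m_1\leq M/N$. We have not yet used \eqref{eq:accept}.

\emph{No rejection.} We have $q_l\leq1-\pi_l/(1+m_l)$ for every $l$, so $q_1\leq\bar q$. If $\beta_j>\beta_1$, then $q_j\leq q_1$. If $\beta_j=\beta_1$, then $m_j=m_1$ and again $q_j\leq\bar q$. By \eqref{eq:accept}, rejection is strictly worse than unchecked acceptance. Each receiver therefore minimizes $t_jp+C_\omega(p)$. Minimizers are nonincreasing in $t$ and have a closed graph. So the smallest is right-continuous, and its left limit is the largest. By dominated convergence, $S$ is right-continuous and the possible pass rates are $[S(t_j),S(t_j-)]$. Thus $P_j\in\Gamma$.

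\emph{Order of positions.} Let $i<j$. If $\beta_i<\beta_j$, then $q_i\geq q_j$, and the markets are not tied. Suppose $\beta_i=\beta_j$, so that $m_i=m_j$. If $y_i$ is not an atom of $F$, then $x_i=x_j$, and \eqref{eq:supply} gives $q_i>q_j$ unless both are zero. If $y_i$ is an atom and $q_i<q_j$, then $S=\beta_i$ on $[t_i,t_j)$, which makes the state a knife edge. Hence $P_j\preceq P_i$, with ties only in the stated cases. Dispersed $F$ has no atoms and gives $x_j>0$. \hfill$\square$

\paragraph{Proof of Proposition \ref{prop:mono}}
We use a standard argument for substitutes, as in \citet{berry2013}. Suppose $J=\{j:\beta'_j>\beta_j\}$ is nonempty. For $j\in J$, both positions lie on $\Gamma$, so $t'_j\leq t_j$. Also $t_j>0$, because $\beta_j<1$. Since $\kappa'<\kappa$, we get $q'_j<q_j$. The total mass of fakes in $J$ therefore falls strictly.

On the other hand, $y'_j>y_j$ gives $x'_j\geq x_j$ for $j\in J$. For every mobile type, each market in $J$ has become more attractive relative both to staying out and to each market outside $J$. A type that chose a market in $J$ still does so. Since $\mu'\geq\mu$, we get $\sum_Jm'_j\geq\sum_Jm_j$. The total mass of fakes in $J$ thus weakly rises, a contradiction. If $a=a'$ and $F$ is dispersed, we have only $q'_j\leq q_j$, but now $x'_j>x_j$, and the contradiction remains.

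Hence $\beta'_l\leq\beta_l$ for all $l$. If $\beta'_j<\beta_j$, then $t'_j\geq t_j$, because both positions lie on $\Gamma$. If $\beta'_j=\beta_j$, then $x'_j\geq x_j$, and $m'_j\geq m_j$ because no other pass rate has risen. So $q'_j\geq q_j$ and $t'_j\geq t_j$.

For dispersed $F$, taking $(a,\mu)=(a',\mu')$ gives uniqueness. Conditions \eqref{eq:supply}, \eqref{eq:entry}, $q_j\leq\bar q$, and $P_j\in\Gamma$ characterize equilibrium and are preserved under limits. Uniqueness and compactness then give continuity. \hfill$\square$

\medskip
The proof of Proposition~\ref{prop:main} uses two lemmas.

\begin{lemma}\label{lem:limit}
Suppose $S(t)\to0$ as $t\to\infty$. Then, as $a\to\infty$, we have $\beta_j\to0$, $m_j\to0$, $R_j\to0$, and $z_j=r_jx_j(1+o(1))$.
\end{lemma}

\begin{proof}
Suppose $\beta_j$ stays bounded away from zero along a sequence $a\to\infty$. Then $x_j\to1$, so $\liminf q_j\geq1-\pi_j$ and $t_j\to\infty$. Hence $\beta_j\leq S(t_j-)\to0$, a contradiction. So $\beta_j\to0$, and $R_j\leq\beta_j\bar q/(1-\bar q)\to0$. An entrant into $j$ has $\varepsilon_j<b\beta_j$ and $\xi<y_j$. By independence, $m_j\leq MG(b\beta_j)x_j$. Since $G(b\beta_j)\to0$, the remaining claims follow from \eqref{eq:supply}.
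\end{proof}

Now assume (R). Let $T=\sup\{t:S(t)>0\}\in(0,\infty]$. On $[0,T)$, the function $-\log S$ is continuous, convex, nondecreasing, and zero at zero. Let $h$ be its right derivative, and set $h(T)=\infty$ if $T<\infty$. Convexity and $S\not\equiv1$ give $S(t)\to0$. Convexity also gives the familiar hazard-rate bound
\begin{equation}
 t\,h(t)\geq-\log S(t),\qquad 0\leq t<T. \label{eq:hazard}
\end{equation}
The points of $\Gamma$ with $\beta>0$ consist of the graph of $S$ over $[0,T)$, possibly followed by a vertical segment at $T$. Let $\Gamma_\kappa$ be the set of these points with $\kappa t\leq\bar q$, and define on it
\[
 \Phi_\kappa(t,\beta)=\frac{\kappa t\beta}{1-\kappa t},\qquad
 g_\kappa(t)=t(1-\kappa t)h(t).
\]
By Proposition~\ref{prop:sort} and \eqref{eq:R}, $P_j\in\Gamma_\kappa$ and $R_j=\Phi_\kappa(P_j)$.

Call a point \emph{rising} at $\kappa$ if $g_\kappa(t)<1$, and \emph{falling} otherwise. On $\Gamma_\kappa$, the function $g_\kappa$ is nondecreasing in $t$, and strictly increasing where it is positive and finite. If $\bar q\leq1/2$, this holds because $t(1-\kappa t)$ is strictly increasing. For the step schedule, it holds because $h=0$ on $[0,T)$. Hence all rising points precede all falling points.

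Along the graph of $S$, for $t>0$, the right derivative of $\log\Phi_\kappa$ is
\[
 \frac{1-g_\kappa(t)}{t(1-\kappa t)} .
\]
If there is a vertical segment, $\Phi_\kappa$ is continuous where the graph meets it and strictly decreases along it. Thus $\Phi_\kappa$ is strictly increasing on the rising points and strictly decreasing on the falling points. If $\kappa'\leq\kappa$, then $\Gamma_\kappa\subseteq\Gamma_{\kappa'}$, and a point falling at $\kappa$ is also falling at $\kappa'$.

Call a pair $P\preceq Q$ in $\Gamma_\kappa$ \emph{crossed} at $\kappa$ if $Q$ is falling and $\Phi_\kappa(P)\geq\Phi_\kappa(Q)$.

\begin{lemma}\label{lem:cross}
Assume (R). Let $(P,Q)$ be crossed at $\kappa$, let $\kappa'\leq\kappa$, and let $P'\preceq Q'$ in $\Gamma_{\kappa'}$ satisfy $P\preceq P'$ and $Q\preceq Q'$. Then $(P',Q')$ is crossed at $\kappa'$. If moreover $P'\neq Q'$ and either $\kappa'<\kappa$ or $P'\neq P$, then $\Phi_{\kappa'}(P')>\Phi_{\kappa'}(Q')$.
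\end{lemma}

\begin{proof}
Both $Q$ and $Q'$ are falling at $\kappa'$. If $P'$ is also falling at $\kappa'$, both claims follow from strict monotonicity on the falling points. Otherwise $P$ and $P'$ are rising at $\kappa'$, and so $t_P<t_Q$. The ratio
\[
 \frac{\Phi_\kappa(P)}{\Phi_\kappa(Q)}
 =\frac{t_P\beta_P}{t_Q\beta_Q}\cdot\frac{1-\kappa t_Q}{1-\kappa t_P}
\]
is at least one, and it rises strictly when $\kappa$ is lowered. Therefore
\[
 \Phi_{\kappa'}(P')\geq\Phi_{\kappa'}(P)\geq\Phi_{\kappa'}(Q)\geq\Phi_{\kappa'}(Q').
\]
The first inequality is strict if $P'\neq P$, and the second is strict if $\kappa'<\kappa$.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:main}}
Let $a_R^{ij}$ be the infimum of the states, knife edges excluded, at which $(P_j,P_i)$ is crossed in some equilibrium. Define $a_0^{ij}$ in the same way for the no-entry economy.

\emph{Part (i).} If \eqref{eq:test} holds, then $P_j$ is falling: either $t_j=T$, or \eqref{eq:hazard} gives $g_\kappa(t_j)\geq(1-q_j)\log(1/\beta_j)\geq1$. Since $P_j\preceq P_i$, the pair is then crossed, and $R_j>R_i$ unless the markets are tied. This proves the criterion in the text. By Lemma~\ref{lem:limit}, \eqref{eq:test} holds at large $a$, so $a_R^{ij}$ is finite.

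If $a<a_R^{ij}$, the pair is not crossed. Either $R_j<R_i$, or $P_i$ and hence $P_j$ are rising. In the second case, too, $R_j<R_i$ unless the markets are tied.

If $a>a_R^{ij}$, the pair is crossed in some equilibrium at a smaller capability. By Proposition~\ref{prop:mono} and Lemma~\ref{lem:cross}, it is crossed in every equilibrium at $a$, and $R_j>R_i$ unless the markets are tied. Since $P_i$ is falling, $q_i>0$. For continuous $F$, Proposition~\ref{prop:sort} then excludes a tie.

Finally, let $i'\leq i$, $j'\leq j$, and $i'<j'$. Then $P_i\preceq P_{i'}$ and $P_j\preceq P_{j'}$. By Lemma~\ref{lem:cross} with $\kappa'=\kappa$, the pair $(P_{j'},P_{i'})$ is crossed whenever $(P_j,P_i)$ is. Hence $a_R^{i'j'}\leq a_R^{ij}$.

\emph{Part (ii).} By Proposition~\ref{prop:mono} and Lemma~\ref{lem:cross}, a pair crossed without entry is crossed with entry at every higher capability that is not a knife edge. There are only countably many knife edges, so $a_R^{ij}\leq a_0^{ij}$.

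Impose the additional hypotheses, and work at $a=a_0^{ij}>0$. A superscript $0$ marks the no-entry equilibrium. Part (i) and continuity give $R_i^0=R_j^0$. The positions $P_j^0\preceq P_i^0$ are distinct, so they cannot both be rising. Hence $(P_j^0,P_i^0)$ is crossed. By Proposition~\ref{prop:mono}, $P_l^0\preceq P_l$ for all $l$.

Suppose $c(a)<b\beta_j^0$. We claim that $P_j\neq P_j^0$. Otherwise $x_j=x_j^0$ and $z_j=z_j^0$, so $m_j=0$ by \eqref{eq:supply}. Yet a positive mass of mobile sellers has $f(a)\xi+c(a)+\varepsilon_j<b\beta_j$. If $j=N$, total entry is then positive and $m_N$ is the largest inflow, so $m_N>0$. If $G(b)<1$, a positive mass of these sellers has all other frictions above $b$, so $m_j>0$. This proves the claim. Lemma~\ref{lem:cross} now gives $R_j>R_i$ at $a_0^{ij}$, and by continuity also slightly below it. Thus $a_R^{ij}<a_0^{ij}$.

Suppose instead that $c(a)\geq b\beta_j^0$. Since $\beta_i\leq\beta_j\leq\beta_j^0$, nobody enters $i$ or $j$. These markets then satisfy the no-entry equilibrium conditions, which separate across markets. Uniqueness gives $P_i=P_i^0$ and $P_j=P_j^0$. So $R_i=R_j$ at $a_0^{ij}$ without a tie, and part (i) forces $a_R^{ij}=a_0^{ij}$.

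\emph{Part (iii).} The first statement follows from Lemma~\ref{lem:limit}. Take $a$ so large that $\beta_j<1$, and hence $q_i\geq q_j>0$. Define the nonnegative quantities
\begin{equation}
 A=\log\frac{\beta_j}{\beta_i},\qquad Z=\log\frac{z_i}{z_j},\qquad
 \Delta=\log\frac{q_i}{q_j}=\log\frac{t_i}{t_j}. \label{eq:AZ}
\end{equation}
Then $\log(R_j/R_i)=A-Z$. The derivative of $\log z$ with respect to $\log q$ is $1/(1-q)$, so $Z\leq\Delta/(1-\bar q)$. If $\Delta>0$, then $t_j<T$, and \eqref{eq:hazard} gives
\[
 A\geq\int_{t_j}^{t_i}h(t)\,dt\geq t_jh(t_j)\Delta\geq\Delta\log(1/\beta_j).
\]
Whether or not $\Delta>0$, it follows that $Z\leq\eta A$, where
\[
 \eta=\frac{1}{(1-\bar q)\log(1/\beta_j)}\to0 .
\]
The hypothesis on $F$ makes it positive and continuous on $(0,\infty)$ and gives $x_j/x_i\leq e^{\gamma A}$. By Lemma~\ref{lem:limit},
\[
 Z=\log\frac{r_i}{r_j}-\log\frac{x_j}{x_i}+o(1)\geq\log\frac{r_i}{r_j}-\gamma A+o(1).
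\]
Combining the two bounds on $Z$, for large $a$ we obtain
\[
 A-Z\geq(1-\eta)A\geq\frac{1-\eta}{\gamma+\eta}\left(\log\frac{r_i}{r_j}+o(1)\right),
\]
which proves \eqref{eq:size}.

For the step schedule, eventually $q_i=q_j=\kappa$. Hence $Z=0$ and $x_i,x_j\to0$. With $F(y)=\min\{y^\gamma,1\}$, we then have $x_j/x_i=e^{\gamma A}$. So $\gamma A\to\log(r_i/r_j)$, and the bound is attained. \hfill$\square$

\paragraph{Proof of Proposition \ref{prop:tail}}
It suffices to prove that each inequality eventually holds along any sequence of equilibria with $a\to\infty$. First, $t_l\to\infty$ in every market. Indeed, if $t_l$ were bounded along a subsequence, $\beta_l\geq S(t_l)$ would be bounded away from zero. Then $x_l\to1$ and $t_l=q_l/\kappa\to\infty$, a contradiction.

Eventually, therefore, $\beta_l=S(t_l)$ and $q_l>0$. There are no ties, by Proposition~\ref{prop:sort}, so $\Delta>0$ in \eqref{eq:AZ}. The mean value theorem gives $A/\Delta\to\lambda$. Write $Z/\Delta=\sigma(q_j,q_i)$. This is the slope of the chord of the convex function $s\mapsto s-\log(1-e^s)$ between $\log q_j$ and $\log q_i$. Thus $\sigma$ is continuous and nondecreasing in each argument, and
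\[
 1<\sigma(q_j,q_i)\leq\frac1{1-q_i},\qquad
 \sigma(1-\pi_j,1-\pi_i)=\lambda_{ij}.
\]
The sign of $R_j-R_i$ is that of $A/\Delta-\sigma$. Part (ii) follows at once.

If $\lambda>1$, then $S(t)\to0$ and Lemma~\ref{lem:limit} applies. It gives $\limsup q_l\leq1-\pi_l$, so $\limsup\sigma\leq\lambda_{ij}$. This proves (i).

For (iii), first let $S(1/\kappa)/f\to0$. Suppose $q_i\geq\delta>0$ along a subsequence. Since $\lambda$ is finite, $S(\delta/\kappa)/S(1/\kappa)\to\delta^{-\lambda}$. Hence $y_i\leq bS(\delta/\kappa)/f\to0$, so $x_i\to0$ and $q_i\to0$, a contradiction. Thus $q_i\to0$ and $\sigma\to1<\lambda$.

Next let $S(1/\kappa)/f\to\infty$. Since $\beta_l\geq S(1/\kappa)$, we have $x_l\to1$ and $q_l\to1-\pi_l$. Thus $\sigma\to\lambda_{ij}>\lambda$. The choices $f=S(1/\kappa)^{1/2}$ and $f=S(1/\kappa)^2$ at large $a$ give paths of the two kinds.

For the last claim, take $N=2$, $M=\hat m=0$, $\pi_1=1-\bar q$, any dispersed $F$, and $u$ large enough for \eqref{eq:accept}. The fake share in a market with prior $\pi$ is the unique solution of
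\[
 \frac q{1-q}=\frac{1-\pi}{\pi}\,F\!\left(\frac{be^{-q/\kappa}}{f}\right).
\]
It is continuous and strictly decreasing in $\pi$ and in $f$, and it ranges over $(0,1-\pi)$ as $f$ varies. The fraud odds are $R=qe^{-q/\kappa}/(1-q)$, so
\[
 \frac{\partial\log R}{\partial q}=\frac1{q(1-q)}-\frac1\kappa .
\]
Choose $\bar q(1-\bar q)<\kappa''<\kappa'<1/4$. Choose $f'$ so that $q_1=1/2$ at $(\kappa',f')$. Choose $f''<f'$ so small that $q_1(1-q_1)<\kappa''$ at $(\kappa'',f'')$. The derivative at $q_1$ is negative at the first cost pair and positive at the second. For $\pi_2$ slightly above $\pi_1$, we therefore have $R_2>R_1$ at the first pair and $R_2<R_1$ at the second. Take any cost path through both. Since $\lambda=\infty$, part (i) gives $R_2>R_1$ again at large $a$. \hfill$\square$

\paragraph{Proof of Proposition \ref{prop:hom}}
At the states considered, $f<b$ and $\kappa<1-\pi_1$. If $q_l>\kappa$, unchecked acceptance is strictly worse than verification. Then $\beta_l=0$ and nobody fabricates, a contradiction. Hence $q_l\leq\kappa<1-\pi_1$, and nobody rejects outright. Moreover, $\beta_l<1$ requires $q_l=\kappa$.

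If $\beta_1>f/b$, then $x_1=1$ and $q_1\geq1-\pi_1>\kappa$. If $\beta_1<f/b$, then $q_1=0$ and $\beta_1=1$. Both are impossible. Thus $\beta_1=f/b$, $q_1=\kappa$, and $R_1=R_A$. Entry into market 1 is unprofitable, so only the marginal distribution of $\varepsilon_2$ matters. If $a>a_V(\pi_2)$, the same argument applies to market 2, and the markets are tied.

Let $a<a_V(\pi_2)$. If $\beta_2\leq f/b$, then $m_2=0$ and $q_2\leq1-\pi_2<\kappa$, which forces $\beta_2=1$. Hence $\beta_2>f/b$ and $x_2=1$. If $\beta_2=1$, then $R_2=W$. If $\beta_2<1$, then $z_2=k/(d-k)$, and
\[
 W\geq z_2>R_2=z_2\beta_2>z_2f/b=R_A .
\]
In both cases, $R_2-R_1$ has the sign of $W-R_A$.

The range $\max\{a_F,a_V(\pi_1)\}<a<a_V(\pi_2)$ is nonempty exactly when $a_F<a_V(\pi_2)$. On it, $W-R_A$ is continuous and strictly increasing. At its upper end, $R_A=r_2f/b<r_2\leq W$. This proves the claim about the interval.

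Without entry, $W$ is replaced by $r_2$. Entry is therefore necessary for the reversal at a state in this range exactly when
\[
 r_2\leq R_A(a)<W(a).
\]
Let $\hat a=\max\{a_T,a_V(\pi_1)\}$. These inequalities require $a>\hat a$, and hence $R_A(\hat a)>r_2$. Conversely, if $R_A(\hat a)>r_2$, there is $a_0>\hat a$ with $R_A(a_0)=r_2$. At $a_0$ we have $f<b$, so $k/(d-k)>r_2$ and $a_0<a_V(\pi_2)$. Since $a_0>a_T$ and $M>0$, we also have $W(a_0)>r_2$. Both inequalities thus hold at $a_0$ and slightly below it. \hfill$\square$

\end{document}
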